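# On the Resolution Limit of Deep Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the input of a ReLU network with Gaussian weights can be recovered from the on/off states of all its neurons. For width $m$, depth $L$ and data of Gaussian mean width $\omega$, in arbitrary ambient dimension, we prove that the optimal worst-case error has order

$$\max\Big\{\big(\omega^2/(mL)\big)^{1/3},\ \big(\omega^2/m\big)^{2/5}\Big\},$$

with no logarithmic factors. Thus depth improves the single-layer exponent $1/3$ to $2/5$, but no depth reaches the exponent $1/2$ offered by the real-valued outputs of one layer. Approximately sparse vectors attain the lower bound. We also determine, for every data set and every depth, the width needed to recover a fixed input.

## 1 Introduction

A ReLU network assigns a binary code to each input by recording which neurons are active. Giryes, Sapiro and Bronstein (2014) analyze networks with random weights through this code and through the Gaussian mean width $\omega$ of the data. Their Theorem 1 states that the code of one layer approximately preserves distances. Their Theorem 2 states that the real-valued output of that layer determines the input up to an error $O(\omega/\sqrt m)$. We determine how much of the latter accuracy the binary code can deliver when all layers are read together.

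For one layer, this is a question about hyperplane tessellations (Plan & Vershynin, 2014; Oymak & Recht, 2015). Dirksen et al. (2022) and Dirksen & Strachan (2025) show that additive distortion $\epsilon$ can require $\omega^2\epsilon^{-3}$ hyperplanes. Chen et al. (2026) show that the corresponding recovery rate $m^{-1/3}$ is optimal, up to logarithms, for approximately sparse signals. These are the closest earlier results. They do not apply to a deep network, whose later hyperplanes depend on the earlier bits.

Depth can create exponentially many activation regions (Montúfar et al., 2014). For networks at initialization, Hanin & Rolnick (2019a,b) bound the number of regions and the distance to their boundaries, whereas recovery depends on their diameters. Matzberger & Prochno (2026) study a different observation, the noisy real-valued output of the last layer.

We prove that the first $(m/\omega^2)^{1/5}$ layers are as useful as independent hyperplanes, and that all further layers together improve the worst-case error by at most a constant factor. At unlimited depth, accuracy $\epsilon$ therefore takes width of order $\omega^2\epsilon^{-5/2}$. The lower bound comes from a dimension-free estimate of the information that the code carries about a small ball.

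## 2 Binary Embedding of a Single Ball

Let $f(u)=\max(0,u)$ and $m\ge4$. The matrices $M_1\in\mathbb R^{m\times n}$ and $M_2,M_3,\ldots\in\mathbb R^{m\times m}$ have independent standard normal entries; their scale does not affect signs. Put $z_1(x)=M_1x$ and $z_{l+1}(x)=M_{l+1}f(z_l(x))$. The *code* of $x$ is

$$\sigma(x)=\big(\mathbf 1\{z_{l,i}(x)>0\}\big)_{l\le L,\ i\le m}.$$

We allow $L=\infty$. Even then a given network almost surely has finitely many codes, since some $M_l$ with $l\ge2$ has only negative entries.

For a compact set $K\subset\mathbb S^{n-1}$ and a standard Gaussian vector $g$, let

$$\omega(K)=\mathbb E\sup_{x,y\in K}\langle g,x-y\rangle,\qquad \Delta(K)=\sup\{\|x-y\|:x,y\in K,\ \sigma(x)=\sigma(y)\}.$$

A *decoder* estimates $x$ from $\sigma(x)$, knowing $K$ and the weights. The best error achievable uniformly on $K$ lies between $\Delta(K)/2$ and $\Delta(K)$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, $P_E$ is an orthogonal projection, and $\gamma$ is the standard Gaussian measure. All our results are governed by the function

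$$b(\delta)=m\min\{L\delta,\sqrt\delta\}.$$

**Theorem 1.** *Let $x\in\mathbb S^{n-1}$, and let $X$ be a random unit vector, independent of the weights, with $\|X-x\|\le\delta$. The Shannon entropy of $\sigma(X)$ conditional on the weights is at most $C(1+b(\delta))$.*

The idea is as follows. A perturbation of size $\delta$ flips about $m\delta$ neurons per layer. Once $q$ suitable directions have been specified, the rest of the perturbation fades within $m/q$ layers. This reflects the spacing of the Lyapunov exponents of Gaussian products (Newman, 1986). The total cost $q+m^2\delta/q$ is smallest at $q=m\sqrt\delta$. The next lemma makes this precise.

**Lemma 1.** *Fix a unit vector $y$ and $0<\delta\le1$. There is an open symmetric convex set $\Omega\subset\mathbb R^m$, determined by $M_1y,M_2,M_3,\ldots$, such that replacing $z_1(y)$ by any point of $M_1y+4\delta\Omega$ leaves the code unchanged, and*

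$$\mathbb E\log\frac1{\gamma(\Omega)}\le C(1+b(\delta)).$$

*Proof:* Put $k=\max\{4,b(\delta)\}\le m$ and $T=\min\{L,m/k\}$, so that $\delta mT\le k$. Let $Q$ be the largest power of two not exceeding $k$, and let $q$ range over $\{1\}\cup\{4,8,\ldots,Q\}$. Define

$$s_l=\sum_q(q/Q)^4e^{-q(l-1)/(4m)},\qquad \beta_l=\frac{\sqrt{s_l}}{2\sum_{j\le L}\sqrt{s_j}}.$$

We have $s_l\le2$ and $\sum_{l\le L}\sqrt{s_l}\le\sum_q(q/Q)^2\min\{L,9m/q\}\le CT$. Hence

$$\delta\sum_{l\le L}\big(ms_l+s_l/\beta_l\big)\le C\delta(mT+T^2)\le Ck.\tag{1}$$

*Step 1: the set $\Omega$.* Starting from $g_1=M_1y$, let $\nu_l$ be the number of positive entries of $g_l$, and put

$$\rho_l=\|f(g_l)\|,\qquad h_l=f(g_l)/\rho_l,\qquad g_{l+1}=M_{l+1}h_l.$$

Stop at the first layer $t$ with $t=L$ or $\nu_t\le1$. This layer is almost surely finite. The $g_l$, continued by independent copies beyond $t$, are independent standard Gaussian vectors. Let $\mathcal F$ be the $\sigma$-field they generate.

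For $l<t$, let $H_l$ consist of the vectors supported on the active coordinates and orthogonal to $h_l$. Its dimension is $\nu_l-1$. Given $\mathcal F$, the restrictions $G_{l+1}=M_{l+1}|_{H_l}$ are independent standard Gaussian maps. Define linear functions of $v\in\mathbb R^m$ by

$$w_1=v,\qquad v_l=P_{H_l}w_l/\rho_l,\qquad w_{l+1}=G_{l+1}v_l.$$

Let $\Omega$ be the intersection of the slabs

$$8\delta|w_{l,i}|<|g_{l,i}|\quad(l\le t,\ i\le m),\qquad 4\delta|\langle h_l,w_l\rangle|<\beta_l\rho_l\quad(l<t).\tag{2}$$

For $v\in\Omega$, the numbers $a_l=4\delta\sum_{j\le l}\langle h_j,w_j\rangle/\rho_j$ satisfy $|a_l|<1/2$. Start the network at $z_1=g_1+4\delta v$. By induction, $z_l$ is a positive multiple of $(1+a_{l-1})g_l+4\delta w_l$ and has the signs of $g_l$, for all $l\le t$. If $\nu_t\le1$, the perturbed and unperturbed outputs of layer $t$ are positive multiples of each other, so all later bits agree too.

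*Step 2: contracting subspaces.* Condition on $\mathcal F$. For each $l\le t$, fix an orthonormal basis of $\mathbb R^m$ which, if $l<t$, begins with a basis of $H_l$.

For $q\ge4$, let $\tau$ be the first layer with $\nu_\tau\le q$ or $\tau=t$. Let $Y_\tau$ be the span of the first $q-1$ basis vectors at that layer. Define

$$Y_{l-1}=G_l^*Y_l\subset H_{l-1}\quad(l=\tau,\ldots,2),\qquad E_q=Y_1^\perp.$$

Since $\dim H_l\ge q$ for $l<\tau$, every $Y_l$ has dimension $q-1$ almost surely. Also, $v\in E_q$ if and only if $w_l\perp Y_l$, for any one $l\le\tau$. If $\tau<t$, then $H_\tau\subset Y_\tau$, so $w_l=0$ on $E_q$ for all $l>\tau$. These facts show that $E_{2q}\subset E_q$.

Reveal $P_{Y_l}G_l$ in the order $l=\tau,\ldots,2$. This determines all the $Y_l$ and leaves the maps $(I-P_{Y_l})G_l$ independent and standard Gaussian into $Y_l^\perp$. Take $v=P_{E_q}\xi$, where $\xi$ is an independent standard Gaussian vector. Given the revealed maps and the preceding steps, $w_l$ is centered Gaussian with covariance $\|v_{l-1}\|^2(I-P_{Y_l})$ for $l\le\tau$, where $\|v_0\|$ means $1$. In particular, for $l<\tau$, the norm $\|v_l\|$ is $\|v_{l-1}\|/\rho_l$ times an independent $\chi_{\nu_l-q}$ variable.

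Thus, for $l\le t$ and any $\mathcal F$-measurable unit vector $e$,

$$\mathbb E\big[\langle e,w_l(P_{E_q}\xi)\rangle^2\mid\mathcal F\big]\le\pi_{l,q}:=\prod_{j<l}\frac{(\nu_j-q)_+}{\rho_j^2},\tag{3}$$

with $0/0=0$. Given $\nu_j$, the variable $\rho_j$ has law $\chi_{\nu_j}$. Since $(\nu-q)/(\nu-2)\le e^{-q/(2m)}$ for $q<\nu\le m$, we get $\mathbb E\pi_{l,q}\le e^{-q(l-1)/(2m)}$.

*Step 3: the three directions outside $E_4$.* Here second moments do not decay, so we use a fractional moment. Now take $v=\xi$ and put

$$N_l=(\mathbb E_\xi\|v_l\|^2)^{1/2},\qquad U_l=e^{l/(8m)}\,\mathbb E_\xi\|v_l\|^{1/2},\qquad N_0=U_0=1.$$

The inequality $(\log\Gamma)''(u)\ge1/u$ gives, for $\nu\ge2$,

$$\mathbb E\chi_{\nu-1}^{1/2}\;\mathbb E\chi_\nu^{-1/2}=\frac{\Gamma(\nu/2-1/4)^2}{\Gamma(\nu/2-1/2)\Gamma(\nu/2)}\le e^{-1/(8\nu)}.$$

Conditionally on $t$ and the directions $h_l$, the sequence $(U_l)_{l<t}$ is therefore a nonnegative supermartingale. Hence $\mathbb P(\max_lU_l\ge u)\le1/u$. Moments of the norm of a Gaussian vector are equivalent, so $e^{l/(4m)}N_l\le CU_l^2$. It follows that

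$$\Lambda=\max_{0\le l<t}e^{l/(4m)}N_l\ge1\qquad\text{satisfies}\qquad \mathbb E\log\Lambda\le C.$$

The ratio $\mathbb E_\xi\langle e,w_l\rangle^2/N_{l-1}^2$ has mean one given $\mathcal F$. Consequently

$$\mathbb E\big[\Lambda^{-2}\langle e,w_l(\xi)\rangle^2\mid\mathcal F\big]\le\pi_{l,1}:=e^{-(l-1)/(2m)}.\tag{4}$$

*Step 4: the measure of $\Omega$.* Let $\Sigma$ act as $Q^{-4}\Lambda^{-1}$ on $E_4^\perp$, as $(q/Q)^4$ on $E_q\cap E_{2q}^\perp$ for $4\le q<Q$, and as the identity on $E_Q$. Then

$$\mathbb E\log\frac1{\det\Sigma}\le3\,\mathbb E\log(Q^4\Lambda)+4\sum_qq\log(Q/q)\le Ck.\tag{5}$$

Since $\Sigma\preceq I$, comparison of densities gives $\gamma(\Omega)\ge\det\Sigma\cdot\mathbb P_\xi(\Sigma\xi\in\Omega)$.

Write the slabs (2) as $|\langle\ell_\alpha,v\rangle|<1$. By the inequality of Šidák (1967), a centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. A standard normal $g$ satisfies $-\log\mathbb P(|g|<u)\le C\log(1+u^{-2})$. Therefore

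$$\log\frac1{\gamma(\Omega)}\le\log\frac1{\det\Sigma}+C\sum_\alpha\log\big(1+\|\Sigma\ell_\alpha\|^2\big).\tag{6}$$

By (3) and (4),

$$\mathbb E[\langle e,w_l(\Sigma\xi)\rangle^2\mid\mathcal F]\le V_l:=\sum_q(q/Q)^8\pi_{l,q}.$$

The variable $V_l$ is independent of $g_l$, and $\mathbb E\sqrt{V_l}\le s_l$. Apply Jensen's inequality given $\mathcal F$, followed by

$$\mathbb E\log(1+a^2/g^2)\le\frac1{\sqrt{2\pi}}\int_{\mathbb R}\log(1+a^2/u^2)\,du=\sqrt{2\pi}\,|a|.$$

Each slab of the first kind in (2) then contributes at most $C\delta s_l$ to the expectation of (6). Each slab of the second kind contributes at most $C\delta s_l/\beta_l$, because $\chi_\nu$ stochastically dominates $|g|$. Now use (1) and (5). $\square$

*Proof of Theorem 1:* Suppose first that $\delta\le1$. Given the weights, let $\mu$ be the law of the code produced by $z_1=M_1x+\delta\xi$. Entropy is at most cross-entropy, so it suffices to bound $\mathbb E[-\log\mu(\sigma(y))]$ for each fixed unit vector $y$ with $\|y-x\|\le\delta$.

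Take $\Omega$ from Lemma 1. We can write $M_1x=\alpha M_1y+\beta g'$, where $\alpha\ge1/2$, $0\le\beta\le\delta$, and $g'$ is standard Gaussian and independent of $\Omega$. Decompose $(\beta/\delta)g'=u_0+u$ with $u_0\in\overline\Omega$ and $\|u\|\le\operatorname{dist}(g',\Omega)$. Whenever $\xi+u\in\Omega$,

$$M_1x+\delta\xi\in\alpha M_1y+2\delta\Omega\subset\alpha(M_1y+4\delta\Omega),$$

and this point produces the code $\sigma(y)$. By the symmetry of $\Omega$,

$$\mu(\sigma(y))\ge\gamma(\Omega-u)\ge e^{-\|u\|^2/2}\gamma(\Omega).$$

The transportation inequality of Talagrand (1996) gives $\mathbb E_{g'}\operatorname{dist}(g',\Omega)^2\le2\log(1/\gamma(\Omega))$. Lemma 1 finishes this case.

For $\delta>1$, generate $\mu$ from $z_1=4\xi$ and use Lemma 1 with radius $1$. Then $\mu(\sigma(y))\ge e^{-\|M_1y\|^2/32}\gamma(\Omega)$, so the entropy is at most $Cm\le Cb(\delta)$. $\square$

To turn this into a lower bound for recovery, we use local entropy, as in minimax statistics (Birgé, 1983; Yang & Barron, 1999). Consider subsets of $K$ that lie within distance $\delta$ of a unit vector and have pairwise distances greater than $\delta/2$. Let $\mathcal E(K,\delta)$ be the logarithm of the largest size of such a subset.

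**Corollary 1.** *Let $\eta=C(1+b(\delta))/\mathcal E(K,\delta)$. Then $\mathbb P(\Delta(K)\le\delta/2)\le\eta$. Moreover, for every decoder there is a fixed $x\in K$ that it recovers to within $\delta/4$ with probability at most $\eta$.*

*Proof:* Let $X$ be uniform on a largest such subset. If $\Delta(K)\le\delta/2$, the entropy of $\sigma(X)$ for the given weights equals $\mathcal E(K,\delta)$. The first claim follows from Theorem 1 and Markov's inequality. An estimate within $\delta/4$ identifies $X$, so the second follows from Fano's inequality. $\square$

## 3 Binary Embedding of the Entire Data Set

We now show that the obstruction of Theorem 1 gives the exact worst-case rate, even when all points of the data set must be recovered simultaneously.

**Theorem 2.** *Let $1\le\omega^2\le m$ and $1\le L\le\infty$, and put*

$$\varepsilon=\max\Big\{\big(\omega^2/(mL)\big)^{1/3},\ \big(\omega^2/m\big)^{2/5}\Big\}.$$

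*(a) In every dimension, every $K$ with $\omega(K)\le\omega$ satisfies $\Delta(K)\le C\varepsilon$ with probability at least $1-e^{-m^{2/3}}$.*

*(b) There is a set $K$ with $\omega(K)\le\omega$ such that $\Delta(K)>c\varepsilon$ with probability at least $0.99$. For every decoder, some fixed input in this set has error greater than $c\varepsilon$ with probability at least $0.99$.*

Note that $\varepsilon^2b(\varepsilon)=\omega^2$ and $b(\varepsilon)\ge m^{2/3}$.

*Proof of (b):* Let $a=c_1\varepsilon$ and $R=\lfloor\exp(\omega^2/(8a^2))\rfloor$. With $e_0,\ldots,e_R$ orthonormal, take

$$K=\{\sqrt{1-a^2}\,e_0+ae_i:1\le i\le R\}.$$

Then $\omega(K)\le2a\sqrt{2\log R}\le\omega$, while $\mathcal E(K,\sqrt2a)=\log R\ge b(\varepsilon)/(16c_1^2)$. Apply Corollary 1 with $c_1$ small. $\square$

For (a), the difficulty is that the hyperplanes of later layers change with the input. We remove this dependence by freezing the gates. The sign symmetry involved was used for Jacobians by Hanin & Nica (2020).

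Let $D=(D_1,\ldots,D_t)$ be deterministic diagonal $0/1$ matrices with traces $\nu_l$. Call $D$ *regular* if $\nu_l\ge m/4$ for all $l<t$. For regular $D$, put

$$J_0=I,\qquad Z_l=M_lJ_{l-1}\quad(l\le t),\qquad J_l=\nu_l^{-1/2}D_lZ_l\quad(l<t).$$

Stack the $Z_l$ into a matrix $Z$. Its rows are indexed by neurons, and $Z_I$ denotes a set of rows. We have $Z_I=A_IM_1$, where for fixed $I$ the matrix $A_I$ depends only on $M_2,\ldots,M_t$.

A *chamber* is a nonempty set $\{x:SZx>0\}$, where $S$ is a diagonal sign matrix. Let $S_D$ have entry $+1$ exactly where $D$ has entry $1$. Then $\mathcal C(D)=\{x:S_DZx>0\}$ is the set of inputs whose first $t$ layers have nonzero preactivations and code $D$.

**Lemma 2.** *Let $D$ be regular.*

*(a) The probability that $\mathcal C(D)$ is nonempty and has a given property is $2^{-mt}$ times the expected number of chambers with that property.*

*(b) For fixed $x\ne0$, we have $\mathbb P(x\in\mathcal C(D))=2^{-mt}$. Given this event, $S_DZ$ has the unconditional law of $\operatorname{diag}(\operatorname{sign}Zx)Z$.*

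*Proof:* For sign matrices $S_l$, with $S_0=I$, the substitution $M_l\mapsto S_lM_lS_{l-1}$ preserves the law of the weights and sends $Z_l$ to $S_lZ_l$. Hence $\mathbb E\Phi(S_DZ)=2^{-mt}\sum_S\mathbb E\Phi(SZ)$ for every $\Phi\ge0$. This gives (a). For (b), insert the factor $\mathbf 1\{SZx>0\}$ and note that $Zx$ almost surely has no zero entry. $\square$

**Lemma 3.** *Let $D$ be regular with $t\le T$ layers, and let $u$ be a fixed unit vector.*

*(a) For $4\le p\le m/T$, we have $\big\|\max_{l<t}\|J_lu\|\big\|_{L^p}\le C$.*

*(b) For a fixed set $I$ of $j\le m/(16T)$ neurons and $\theta>0$, we have $\mathbb P(\|Z_Iu\|\le\theta)\le(C\theta/\sqrt j)^j$.*

*(c) For a fixed plane $\Pi$, with probability at least $1-Ce^{-cm/T}$, the singular values of every $J_l|_\Pi$, $l<t$, lie in $[1/2,2]$.*

*Proof:* We have $Z_lu=\|J_{l-1}u\|g_l$ with independent standard Gaussian $g_l$. Thus $\|J_lu\|^2$ is a martingale, the product of independent variables $\chi^2_{\nu_i}/\nu_i$. Integrating $|(\log\Gamma)'(v)-\log v|\le1/v$ gives

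$$\mathbb E(\chi_\nu^2/\nu)^s\le\exp\big((2s^2+4|s|)/\nu\big),\qquad s\ge-\nu/4.\tag{7}$$

Doob's inequality now gives (a).

For (b), retain in each layer $i<t$ exactly $\nu_i-j$ active coordinates of $g_i$ outside $I$, and call this subvector $g_i'$. The products $R_l=\prod_{i\le l}\|g_i'\|/\sqrt{\nu_i}$ satisfy $R_l\le\|J_lu\|$ and are independent of the coordinates in $I$. Bounding the Gaussian density by one, the probability in (b) is at most

$$(C\theta/\sqrt j)^j\,\mathbb E\prod_{(l,i)\in I}R_{l-1}^{-1}.$$

By Hölder's inequality and (7), the expectation is at most $\max_l\mathbb ER_l^{-j}\le e^{CTj^2/m}\le C^j$.

For (c), take $s=m/(500T)$; we may assume $s\ge1$. Doob's inequality for $\|J_lu\|^{\pm2s}$ shows that all $\|J_lu\|^2$ lie in $[0.9,1.1]$, except with probability $2e^{-cs}$. Apply this to an orthonormal basis $u_1,u_2$ of $\Pi$ and to $(u_1+u_2)/\sqrt2$. The Gram matrices then have their eigenvalues in $[0.7,1.3]$. $\square$

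**Lemma 4.** *Let $D$ be regular with $T$ layers. Let $e,e'$ be unit vectors at distance $d>0$ in a plane $\Pi$. There is a set of selected neurons, determined by $M_1|_\Pi,M_2,\ldots,M_T$, with the following properties.*

*(a) Each selected neuron $i$ satisfies $(Ze)_i\ge d/4$ and $(Ze')_i\le-d/4$.*

*(b) The probability that at most $j$ neurons are selected is at most $Ce^{-cm/T}+e^{j-cmTd}$.*

*(c) Let $j$ be an integer with $1\le j\le m/(4T)$, and let $I$ consist of the first $j$ selected neurons, or all of them if there are fewer. Then $\big\|\|Z_Iu\|\big\|_{L^{2j}}\le C\sqrt j$ for every fixed unit vector $u$.*

*Proof:* Write $e,e'=\alpha u_1\pm(d/2)u_2$, where $u_1,u_2$ is an orthonormal basis of $\Pi$ and $0\le\alpha\le1$. Select neuron $i$ of layer $l$ if $J_{l-1}|_\Pi$ has its singular values in $[1/2,2]$ and

$$|(Zu_1)_i|\le d/4,\qquad1\le(Zu_2)_i\le2.$$

This gives (a). Given earlier layers that satisfy the singular value condition, the neurons of layer $l$ are selected independently, each with probability at least $cd$. Let $\mathcal G$ be the event in Lemma 3(c). Successive conditioning gives $\mathbb E[e^{-\#\text{selected}}\mathbf 1_{\mathcal G}]\le e^{-cmTd}$, and (b) follows.

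For (c), split each row of $M_l$ as $w'+w''$, where $w'$ is its projection onto $J_{l-1}\Pi$. Given the earlier layers, selection depends only on $w'$ and implies $\|w'\|\le5$. Also, $|\langle w'',J_{l-1}u\rangle|\le\|J_{l-1}u\||\zeta_i|$, where $\zeta_i$ is standard normal and independent of $w'$ and of all preceding rows. Successive conditioning gives $\mathbb E\exp(\|\zeta_I\|^2/4)\le2^{j/2}$, so the $L^{4j}$ norm of $\|\zeta_I\|$ is at most $C\sqrt j$. Finally,

$$\|Z_Iu\|\le\max_l\|J_lu\|\,\big(5\sqrt j+\|\zeta_I\|\big).$$

Apply the Cauchy–Schwarz inequality and Lemma 3(a). $\square$

We will also use two standard Gaussian estimates. Let $A$ be a fixed matrix, and let the matrix $G$ and the vector $g$ be standard Gaussian. Let $V$ contain $0$, lie in the centered ball of radius $r$, and satisfy $\omega(V)\le r\sqrt k$. Then, for $p\ge2$,

$$\Big\|\sup_{v\in V}\|AGv\|\Big\|_{L^p}\le Cr\big(\|A\|_F+\sqrt{k+p}\,\|A\|\big),\qquad \|A\|_F+\sqrt p\,\|A\|\le C\big\|\|Ag\|\big\|_{L^p}.\tag{8}$$

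The first is Chevet's inequality combined with Gaussian concentration (see Vershynin, 2018). The second follows by considering the second moment and the top singular direction.

**Lemma 5.** *There are absolute constants $B_0,C_1$ with the following property. Suppose $k\ge1$, $r\le1$, $mTr\le k$ and $m/T\ge B_0k$, and let $D$ be regular with at most $T$ layers. Let $K_e\subset\mathbb S^{n-1}$ contain $e$, lie within distance $r$ of $e$, and satisfy $\omega(K_e)\le r\sqrt k$. Then the number of chambers whose closure meets $K_e$ is at most $X_e+Y_e$, where $X_e,Y_e\ge0$ and*

$$\mathbb EX_e^2\le e^{2C_1k},\qquad\mathbb EY_e\le e^{-4k}.$$

*Proof:* Call a set $I$ of neurons *shattered* if these chambers realize every sign vector on $I$. By the lemma of Pajor (1985), the number of these chambers is at most the number of shattered sets, including the empty set.

Let $I$ be shattered, with $|I|=j\ge1$. Then $Z_I$ has rank $j$, and $Z_IK_e$ meets every closed orthant. Hence $Z_I$ vanishes at some point of $\operatorname{conv}K_e$. Such a point has the form $\alpha e+v$, with $\alpha\ge1/2$ and $v\in\operatorname{conv}V$, where $V=P_{e^\perp}K_e$.

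Given $A_I$ of rank $j$, the matrix $G=(A_IA_I^*)^{-1/2}Z_I$ is standard Gaussian. Shattering thus implies

$$\|Ge\|\le F:=2\sup_{v\in V}\|Gv\|,\qquad\|Z_Ie\|\le\|A_I\|F.\tag{9}$$

The variable $F$ is independent of $Ge$. Given $A_I$ and $F$, the first inequality in (9) therefore has probability at most $(CF/\sqrt j)^j$. By (8), $\|F\|_{L^s}\le Cr\sqrt{j+k+s}$, conditionally on $A_I$.

For $j\ge k$, the expected number of shattered sets of size $j$ is consequently at most $\binom{mT}j(Cr)^j\le(Ck/j)^j$. Choose $p=\lceil C_0k\rceil$, with $C_0\ge2$ an absolute constant so large that the sizes $j>p$ contribute at most $e^{-4k}/2$ in total. Take $B_0$ large enough that $m/T\ge32p$.

Now let $j\le p$. Lemma 3(a) and the Cauchy–Schwarz inequality give $\big\|\|Z_Ie\|\big\|_{L^p}\le C\sqrt p$. Hence $\mathbb E\|A_I\|^p\le C^p$ by (8). For $\theta=\lambda r\sqrt p$, (9) gives

$$\mathbb P(I\text{ shattered},\ \|Z_Ie\|>\theta)\le\mathbb E\Big[\Big(\frac{CF}{\sqrt j}\Big)^j\Big(\frac{\|A_I\|F}\theta\Big)^p\Big]\le\big(Cr\sqrt{p/j}\big)^j(C/\lambda)^p.$$

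The sum over all $I$ with $1\le|I|\le p$ is at most

$$(C/\lambda)^p\sum_{j\ge1}(Cp/j)^{3j/2}\le(C'/\lambda)^p.$$

This is at most $e^{-4k}/2$ for a large absolute constant $\lambda$. Let $Y_e$ count the shattered sets of the two kinds just considered.

Let $X_e$ count all sets $I$ with $|I|\le p$ and $\|Z_Ie\|\le\theta$. The union $U$ of two such sets satisfies $\|Z_Ue\|\le2\theta$, and each $U$ arises from at most $3^{|U|}$ pairs. By Lemma 3(b),

$$\mathbb EX_e^2\le1+\sum_{j=1}^{2p}3^j\binom{mT}j(C\theta/\sqrt j)^j\le1+\sum_{j\ge1}(Cp/j)^{3j/2}\le e^{2C_1k}.\qquad\square$$

*Proof of Theorem 2(a):* Take $r=C\varepsilon$ and $k=b(r)\ge m^{2/3}$. Sudakov's inequality bounds the logarithm of the $r$-covering number of $K$ by a constant times $\omega^2/r^2$. We may thus cover $K$ by at most $e^k$ sets $K_e=K\cap B(e,r)$ with $e\in K$. Each satisfies $\omega(K_e)\le r\sqrt k$.

Let $B\ge B_0$ be a large constant. We may assume $r\le B^{-2}$, since otherwise the claim is trivial. Use only the first $T=\min\{L,\lfloor1/(B\sqrt r)\rfloor\}$ layers. Then

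$$k/(2B)\le mTr\le k,\qquad m/T\ge Bk.$$

*Step 1: separating two pieces.* Fix a regular $D$ with $T$ layers and two centers with $d=\|e-e'\|\ge B'r$, where $B'$ is another large constant. Let $\mathcal B$ be the event that the closure of some chamber meets both $K_e$ and $K_{e'}$. Take $I$ from Lemma 4(c) with $j=\lceil k\rceil$, and put

$$W=\sup_{x\in K_e}\|Z_I(x-e)\|+\sup_{y\in K_{e'}}\|Z_I(y-e')\|.$$

Split $x-e$ and $y-e'$ along $\Pi$ and $\Pi^\perp$. The components in $\Pi$ contribute at most $2r(\|Z_Iu_1\|+\|Z_Iu_2\|)$. For the others, note that $A_I$ is independent of $M_1|_{\Pi^\perp}$. Applying both inequalities of (8) conditionally, their contribution has $L^{2j}$ norm at most $Cr\big\|\|Z_Iu\|\big\|_{L^{2j}}$, where $u\perp\Pi$ is a fixed unit vector. Lemma 4(c) yields $\|W\|_{L^{2j}}\le Cr\sqrt j$.

Suppose $x\in K_e$ and $y\in K_{e'}$ lie in the closure of one chamber. For each $i\in I$, either $(Zx)_i\le0$ or $(Zy)_i\ge0$. By Lemma 4(a), this forces $W\ge d\sqrt{|I|}/4$. Lemma 4(b) and Markov's inequality give

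$$\mathbb P(\mathcal B)\le Ce^{-cBk}+e^{2k-cB'k/B}+(C/B')^{2k}\le e^{-(2C_1+10)k},$$

on choosing first $B$ and then $B'$ large enough.

*Step 2: counting long chambers.* Call a chamber *long* if its closure contains two points of $K$ at distance greater than $(B'+2)r$. For each pair of centers as above, the number of chambers whose closure meets both pieces is at most $X_e\mathbf 1_{\mathcal B}+Y_e$. By Lemma 5 and the Cauchy–Schwarz inequality, the expected number of long chambers is at most

$$e^{2k}(e^{-5k}+e^{-4k})\le\tfrac23e^{-k}.\tag{10}$$

*Step 3: returning to the network.* Almost surely, no row of any regular frozen matrix vanishes. We claim that any $x,y$ with the same code then lie in $\overline{\mathcal C(D)}$ for some regular $D$ with $t\le T$ layers, where $t=T$ or $\nu_t<m/4$.

Choose the entries of $D$ one neuron at a time, maintaining a nonempty open polyhedral cone whose closure contains $x$ and $y$. On this closure, the next preactivation is a nonzero linear form whose values at $x,y$ are both positive or both nonpositive. If one value is nonzero, impose its sign. If both vanish, impose a sign that the form takes on the open cone. Stop after layer $T$, or after the first layer with $\nu_t<m/4$. This proves the claim.

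By Lemma 2(a) and (10), the probability that some regular $D$ with $T$ layers has $\mathcal C(D)$ long is at most $\frac23e^{-k}$. At most a fraction $e^{-m/8}$ of the choices of $D_t$ have $\nu_t<m/4$. By Lemmas 2(a) and 5, the probability that $\overline{\mathcal C(D)}$ meets $K$ for some regular $D$ ending in such a layer is at most

$$Te^{-m/8}e^k(e^{C_1k}+1).$$

Since $m\ge BkT$, this is at most $\frac13e^{-k}$ for large $B$. Thus $\Delta(K)\le(B'+2)r$ with probability at least $1-e^{-k}$. $\square$

We illustrate the theorem with the approximately sparse vectors $K_s=\{x\in\mathbb S^{n-1}:\|x\|_1\le\sqrt s\}$. This one set is extremal at every depth.

**Corollary 2.** *Let $s\ge4$, $n\ge m^2$ and $s\log n\le cm$. For every $1\le L\le\infty$, with probability at least $0.98$,*

$$\Delta(K_s)\asymp\max\Big\{\Big(\frac{s\log n}{mL}\Big)^{1/3},\ \Big(\frac{s\log n}m\Big)^{2/5}\Big\}.$$

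*Proof:* The upper bound follows from $\omega(K_s)\le C\sqrt{s\log n}$. Let $\varepsilon$ be the right-hand side, $a=c_1\varepsilon$ and $j=\lfloor s/(4a^2)\rfloor$. If the constant in the hypothesis is small in terms of $c_1$, then $j\le b(\varepsilon)/c_1^2\le m\le\sqrt n$.

There are at least $((n-1)/(4j))^{j/2}$ subsets $S\subset\{2,\ldots,n\}$ of size $j$ with pairwise intersections smaller than $j/2$ (Foucart & Rauhut, 2013, Lemma 10.12). The points $\sqrt{1-a^2}\,e_1+a\mathbf 1_S/\sqrt j$ belong to $K_s$, lie within $\sqrt2a$ of $e_1$, and are $a$-separated. Hence $\mathcal E(K_s,\sqrt2a)\ge c\,s\log n/a^2=c\,b(\varepsilon)/c_1^2$. Apply Corollary 1 with $c_1$ small. $\square$

## 4 How Many Neurons Are Needed to Recover an Input

Theorem 2 concerns the worst set of a given mean width. For an input fixed before the weights are drawn, we can determine the required width for each individual set. Define

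$$m_*(K,\epsilon,L)=\sup_{\delta\ge\epsilon}\frac{\mathcal E(K,\delta)}{\min\{L\delta,\sqrt\delta\}}.$$

**Theorem 3.** *Let $K\subset\mathbb S^{n-1}$ be any nonempty compact set, and let $\max\{1/(mL),1/m^2\}\le\epsilon\le2$.*

*(a) If $m\le c\,m_*$, then for every decoder some $x\in K$ has error greater than $\epsilon/4$ with probability at least $0.99$.*

*(b) If $m\ge C\,m_*$, there is a decoder that recovers each fixed $x\in K$ to within $C\epsilon$ with probability at least $0.99$.*

*Proof:* The assumption on $\epsilon$ gives $b(\epsilon)\ge1$, so (a) follows from Corollary 1.

For (b), we may assume that $m$ exceeds a large constant, since $\epsilon\ge m^{-2}$. Let $\mathcal N\subset K$ be a maximal set with pairwise distances greater than $2\epsilon$. Put $T(d)=\min\{L,\lceil d^{-1/2}\rceil\}$ and $T=T(\epsilon)\le m$. The decoder reads the code $D$ of the first $T$ layers. If $D$ is regular, it forms $Z$ and returns a minimizer over $y\in\mathcal N$ of

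$$h(y)=\#\{i:(S_DZy)_i<0\}.$$

By Lemma 2(b), $D$ is regular except with probability at most $me^{-m/8}$. Given a regular $D$, the counts $h(y)$ are jointly distributed as the numbers of rows of an unconditioned $Z$ that separate $x$ from $y$. We work with this distribution.

Choose $y_0\in\mathcal N$ with $\|x-y_0\|\le2\epsilon$. A Gaussian hyperplane separates vectors $u,v$ with probability at most $\|u-v\|/\|u\|$. Also, $\mathbb E\|J_lx\|^{-2}\le C$ by (7). The Cauchy–Schwarz inequality gives

$$\mathbb Eh(y_0)\le m\sum_{l<T}\mathbb E\frac{\|J_l(x-y_0)\|}{\|J_lx\|}\le CmT\epsilon\le Cb(\epsilon).$$

So $h(y_0)\le C_2b(\epsilon)$ with probability at least $0.999$.

For $y$ at distance $d\ge\epsilon$ from $x$, apply Lemma 4 to the first $T(d)$ layers. Both $m/T(d)$ and $mT(d)d$ are at least $b(d)/3$. Therefore

$$\mathbb P\big(h(y)\le C_2b(\epsilon)\big)\le C\exp\big(C_2b(\epsilon)-c_2b(d)\big).\tag{11}$$

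The part of $K$ within distance $\delta$ of a unit vector is covered by $e^{\mathcal E(K,\delta)}$ balls of radius $\delta/2$ centered in $K$. A ball of radius $\epsilon$ contains at most one point of $\mathcal N$. Since $\sqrt2\,b(\delta)\le b(2\delta)\le2b(\delta)$, iteration gives

$$\log|\mathcal N\cap B(x,2^j\epsilon)|\le\sum_{i=1}^j\mathcal E(K,2^i\epsilon)\le\frac{4m_*}m\,b(2^j\epsilon).$$

Assume $m\ge16m_*/c_2$, and sum (11) over dyadic shells. The probability that some $y\in\mathcal N$ farther than $2^{j_0}\epsilon$ from $x$ has $h(y)\le C_2b(\epsilon)$ is at most

$$C\sum_{j>j_0}\exp\Big(b(\epsilon)\big(C_2-c_22^{j/2}/4\big)\Big).$$

This is below $0.001$ for a large absolute constant $j_0$. $\square$

For example, in the Gaussian mixture model of Giryes et al. (2014), $K$ lies in a union of $J$ subspaces of dimension $d$. With $\kappa=d+\log J$, we have $\mathcal E(K,\delta)\le C\kappa$ at every scale. Theorem 3 recovers a fixed input with error $O\big(\kappa/(mL)+\kappa^2/m^2\big)$.

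## 5 Discussion and Conclusion

We have determined how far depth can improve recovery from the binary code of a Gaussian ReLU network. For data of mean width $\omega$, the worst-case width needed for accuracy $\epsilon$ has order

$$\omega^2\max\{L^{-1}\epsilon^{-3},\ \epsilon^{-5/2}\}.$$

In particular, the rate $\omega/\sqrt m$ in Theorem 2 of Giryes et al. (2014) needs the magnitudes of the activations. The signs of infinitely many random layers cannot replace them.

The obstruction is due to the randomness of the later layers. To see this, let $G$ be Gaussian with $\lfloor(m-1)/2\rfloor$ rows. A designed network of width $m$ can copy $f(\pm Gx)$ from layer to layer, while a spare neuron tests $\langle a_l,Gx\rangle$ along a dense sequence $(a_l)$. At infinite depth, equal codes imply $G(x-\lambda y)=0$ for some $\lambda\in(0,1]$, after possibly exchanging $x$ and $y$. Since $\|x-y\|\le2\|x-\lambda y\|$, the $M^*$ bound for random sections (Vershynin, 2018) gives $\mathbb E\Delta(K)\le C(\omega(K)+1)/\sqrt m$.

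Our results concern ReLU networks without biases, and our decoders are not claimed to be efficient. It remains open which exponents arise for other semi-truncated activations. It is also open how to characterize the uniform error $\Delta(K)$ for each individual set, as Theorem 3 does for a fixed input.
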